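\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\ESS}{\mathrm{ESS}_{(0,d)}(N)}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Stability of Sequential Monte Carlo\\[3pt] Methods in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Beskos, Crisan and Jasra \cite{bcj} proved that, for a Sequential Monte Carlo (SMC) sampler with $d$ bridging steps and a product target on $\bbR^d$, the effective sample size (ESS) of $N$ particles converges in distribution as $d\to\infty$. We give a short, self-contained proof of this theorem. We compute the characteristic function of the log-weight under the \emph{weighted} law of a particle. Under the weights accumulated so far, the current state has exactly the current bridging distribution, and the computation reduces to one telescoping sum. No martingale, mixing estimate, ergodic theorem or central limit theorem is used. The proof also covers periodic kernels and the endpoint of the growth condition in \cite{bcj}.
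\end{abstract}

\section{Introduction}

SMC samplers \cite{delm:06} reach a difficult target distribution through a sequence of bridging distributions. Particles are moved by Markov kernels, and importance weights correct for their lag behind the current bridge. Without resampling this is annealed importance sampling \cite{jarzynski,neal}. The degeneracy of the weights is usually measured by the ESS. For product targets on $\bbR^d$, a single importance sampling step collapses unless the number of particles is exponentially large in $d$ \cite{bickel}. The main theorem of Beskos, Crisan and Jasra \cite[Theorem 3.2]{bcj} shows that $d$ bridging steps prevent the collapse for a fixed number of particles.

The proof in \cite{bcj} has several layers. Geometric ergodicity and a perturbation bound are used to split an additive functional of one co-ordinate into a martingale and a remainder. A second such splitting gives a law of large numbers for the conditional variances, and a functional central limit theorem (fCLT) for martingale arrays is applied. A Burkholder inequality then upgrades weak convergence to convergence of moments, and Lindeberg's theorem is applied across the co-ordinates.

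Later work has extended the scope of the result. Exponential moments of the weights on compact spaces are treated in \cite{bcjw}, building on \cite{bcj}. Langevin dynamics with non-product targets are treated in \cite{arw} by martingale approximation. Recently, \cite{pcb} obtained a central limit theorem for the log-weight of a general fixed target, as the number of steps grows, from local stationarity and $\beta$-mixing. In statistical physics, the Gaussian law of the work in a slowly driven process has been derived by formal perturbation expansions \cite{hoppenau,speck}, which are close in spirit to our calculation.

\subsection{Contribution of the Article}

We prove \cite[Theorem 3.2]{bcj} in full, with the same limiting variance. The argument has the following features.
\begin{itemize}
\item Lévy's continuity theorem is the only probabilistic limit theorem it needs. The rest is Taylor's formula, the Cauchy--Schwarz inequality and dominated convergence.
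\item The law of the inhomogeneous chain is never estimated, and neither are its moments or correlations. An exact identity for the weights takes their place.
\item The Poisson equation, which defines the limiting variance, is solved once, by a geometric series.
\end{itemize}

The tools are classical. The identity for the weights is that of Jarzynski and Neal \cite{jarzynski,neal}. Correcting a test function by a solution of the Poisson equation is the perturbed test function method \cite{kushner}. Passing between the weighted and unweighted laws is the device behind Le Cam's lemmas \cite[Chapter 6]{vdv}. The series for the Poisson equation comes from Nummelin's potential theory \cite{nummelin} (see also \cite{glynn}), and adding a constant to a drift function to obtain a contraction is familiar from \cite{hairer}. Our contribution is to combine these tools so that the layers described above are no longer needed.

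\subsection{Structure of the Article}

Section \ref{sec:smc} sets out the algorithm and the conditions. Section \ref{sec:main} states an expansion for one co-ordinate and deduces the theorem from it. Section \ref{sec:disc} has some closing remarks. Appendix \ref{app:A} solves the Poisson equation and Appendix \ref{app:B} proves the expansion.

\subsection{Notation}

For $V:\bbR\to[1,\infty)$, let $\mathscr{L}_V$ be the space of measurable $f$ with $|f|_V:=\sup_x|f(x)|/V(x)<\infty$. For a measure $\mu$ and a kernel $k$ we write $\mu(f)=\int f\,d\mu$ and $kf(x)=\int k(x,dy)f(y)$. A distribution and its density share a symbol. We write $\Rightarrow$ for convergence in distribution, and $\mathcal{N}(m,0)$ is the point mass at $m$. The letter $M$ stands for finite constants that vary from line to line. They may depend on the Fourier variable $t$, but not on the dimension, the time index or the state. All $O(\cdot)$ and $o(\cdot)$ terms refer to $d\to\infty$ and are uniform in the time index.

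\section{Sequential Monte Carlo}\label{sec:smc}

\subsection{Framework}

The setting is that of \cite{bcj}. The target is $\prod_{j=1}^d\pi(x_j)$, with $\pi\propto e^{g}$ for some $g:\bbR\to\bbR$. Fix $\phi_0\in(0,1)$ and consider the probability densities
\[
\pi_s(x)=e^{s\,g(x)-\Lambda(s)}\ ,\qquad \Lambda(s)=\log\int e^{s\,g(x)}dx<\infty\ ,\qquad s\in[\phi_0,1]\ .
\]
For each $s\in(\phi_0,1]$ we are given a Markov kernel $k_s$ on $\bbR$ with $\pi_sk_s=\pi_s$. In dimension $d$ the annealing schedule is
\[
\phi_n=\phi_0+nh\ ,\qquad h=\frac{1-\phi_0}{d}\ ,\qquad 0\le n\le d\ .
\]
An integer subscript $n$ on $\pi$, $k$, $G$ or $\gh$ always stands for $\phi_n$.

Let $(X_n)_{0\le n\le d}$ be the Markov chain with $X_0\sim\pi_{\phi_0}$ and $X_n\mid X_{n-1}\sim k_n(X_{n-1},\cdot)$. The sampler, run without resampling, generates independent copies $(X^p_{n,j})_n$ of this chain, one for each particle $p\le N$ and co-ordinate $j\le d$. Its terminal weights and ESS are
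\begin{equation}\label{eq:ess}
W^p=\exp\Big\{h\sum_{j=1}^d\sum_{n=1}^d g(X^p_{n-1,j})\Big\}\ ,\qquad
\ESS=\frac{\big(\sum_{p=1}^NW^p\big)^2}{\sum_{p=1}^N(W^p)^2}\ .
\end{equation}

\subsection{Conditions}

We use the following parts of the conditions of \cite{bcj}, with the same labels. There are a measurable function $V:\bbR\to[1,\infty)$, a Borel set $C$, a probability measure $\nu$, and constants $\theta\in(0,1)$, $\lambda\in[0,1)$, $b\in[0,\infty)$ such that, for all $s,s'\in(\phi_0,1]$ and $x\in\bbR$:
\begin{description}
\item[(A1)(i)] (\emph{Minorization}) $k_s(x,\cdot)\ge\theta\,\Ind_C(x)\,\nu(\cdot)$.
\item[(A1)(ii)] (\emph{Drift}) $k_sV(x)\le\lambda V(x)+b\,\Ind_C(x)$, and $\pi_{\phi_0}(V)<\infty$.
\item[(A2)] (\emph{Perturbations}) $|k_sf-k_{s'}f|_V\le M\,|s-s'|\,|f|_V$ for every $f\in\mathscr{L}_V$.
\end{description}
We assume that $g\in\mathscr{L}_{V^{1/2}}$. Since $V\ge1$, this is implied by the hypothesis of \cite{bcj} that $g\in\mathscr{L}_{V^r}$ for some $r\in[0,\frac12)$.

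Put $G_s=g-\pi_s(g)$. By Lemma \ref{lem:poisson}, the Poisson equation
\begin{equation}\label{eq:poisson}
\gh_s-k_s\gh_s=G_s
\end{equation}
has a solution in $\mathscr{L}_{V^{1/2}}$, unique up to an additive constant. The limiting variance of \cite{bcj} is
\begin{equation}\label{eq:sigma}
\sigma_\star^2=(1-\phi_0)\int_{\phi_0}^1v(s)\,ds\ ,\qquad v(s)=\pi_s\big(\gh_s^{\,2}-(k_s\gh_s)^2\big)\ .
\end{equation}
The additive constant does not affect $v(s)$, because $\pi_s(G_s)=0$. Jensen's inequality gives $v(s)\ge0$.

\section{The Algorithm Without Resampling}\label{sec:main}

\subsection{Strategy of the Proof}

Define the normalized weight of a single co-ordinate by
\[
\ell_n=\log\frac{\pi_n}{\pi_{n-1}}\ ,\qquad w_0=1\ ,\qquad w_n=w_{n-1}\,e^{\ell_n(X_{n-1})}\ ,\qquad 1\le n\le d\ .
\]
For every non-negative or $\pi_n$-integrable $f$,
\begin{equation}\label{eq:exact}
\Exp\,[\,w_n\,f(X_n)\,]=\pi_n(f)\ .
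\end{equation}
This holds for $n=0$, and by induction the left side equals $\pi_{n-1}(e^{\ell_n}k_nf)=\pi_n(k_nf)=\pi_n(f)$.

The weight of a particle is, up to a constant, a product of $d$ independent copies of $w_d$. It is therefore enough to know a transform $\Exp\,[\,w_d^{\,z}\,]$ to within $o(1/d)$. The usual choice is $z=\ii t$. We take $z=1+\ii t$ instead. Then $|w_n^{\,z}|=w_n$, so \eqref{eq:exact} bounds every error term by an integral against a bridging density.

\subsection{Results and Remarks for ESS}

The expansion for one co-ordinate is as follows. Its proof is in Appendix \ref{app:B}.

\begin{prop}\label{prop:one}
Assume (A1(i)(ii), A2) and $g\in\mathscr{L}_{V^{1/2}}$. Then, for each $t\in\bbR$,
\[
\Exp\,[\,w_d^{\,1+\ii t}\,]=1+\frac{(\ii t-t^2)\,\sigma_\star^2}{2d}+o\Big(\frac1d\Big)\ .
\]
\end{prop}

The theorem of \cite{bcj} follows at once.

\begin{theorem}\label{theo:main}
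Assume (A1(i)(ii), A2) and $g\in\mathscr{L}_{V^r}$ for some $r\in[0,\frac12]$. Fix $N>1$ and let $Z_1,\dots,Z_N$ be i.i.d.\ $\mathcal{N}(0,\sigma_\star^2)$. Then, as $d\to\infty$,
\[
\ESS\ \Rightarrow\ \varepsilon_N:=\frac{\big(\sum_{p=1}^Ne^{Z_p}\big)^2}{\sum_{p=1}^Ne^{2Z_p}}
\qquad\text{and}\qquad \Exp\,[\,\ESS\,]\to\Exp\,[\,\varepsilon_N\,]\ .
\]
\end{theorem}

\begin{proof}
Let $L^p=\log W^p-d\,\{\Lambda(1)-\Lambda(\phi_0)\}$ and write $L=L^1$. Then $e^L$ is a product of $d$ independent copies of $w_d$, so $\Exp\,[\,e^L\,]=1$ by \eqref{eq:exact}. Let $\widetilde{\Exp}$ denote expectation under the probability measure $e^L\,d\mathbb{P}$. By Proposition \ref{prop:one},
\[
\widetilde{\Exp}\,[\,e^{\ii tL}\,]=\big(\Exp\,[\,w_d^{\,1+\ii t}\,]\big)^d\ \longrightarrow\ e^{(\ii t-t^2)\sigma_\star^2/2}\ .
\]
By Lévy's continuity theorem, under this measure $L\Rightarrow Y\sim\mathcal{N}(\sigma_\star^2/2,\sigma_\star^2)$. For continuous $f$ with compact support, $y\mapsto e^{-y}f(y)$ is bounded and continuous. Hence
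\[
\Exp\,[\,f(L)\,]=\widetilde{\Exp}\,[\,e^{-L}f(L)\,]\ \longrightarrow\ \Exp\,[\,e^{-Y}f(Y)\,]=\Exp\,[\,f(Y-\sigma_\star^2)\,]\ ,
\]
where the last equality follows by completing the square. The limit is a probability law, so under $\mathbb{P}$
\begin{equation}\label{eq:lognormal}
L\ \Rightarrow\ \mathcal{N}(-\sigma_\star^2/2,\ \sigma_\star^2)\ .
\end{equation}
The variables $L^1,\dots,L^N$ are i.i.d., so they converge jointly. By \eqref{eq:ess}, the ESS is a continuous function of them, takes values in $[1,N]$, and is unchanged by a common shift. Both claims follow.
\end{proof}

\begin{rem}
The proof in \cite{bcj} uses geometric convergence of $k_s^l$ to $\pi_s$, which presupposes aperiodicity, and it applies the bound of (A2) in the $V^r$-norm. We need neither. We also do not use the standing assumptions of \cite{bcj} that $g$ is bounded above and that $V(x)\to\infty$ as $|x|\to\infty$.
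\end{rem}

\section{Discussion and Extensions}\label{sec:disc}

The limit \eqref{eq:lognormal} identifies the centering of the log-weights as well as their variance. It says that the ratio of a weight to its expectation is asymptotically log-normal with mean one.

The same calculation handles a fixed marginal. For bounded $f$, \eqref{eq:exact} and \eqref{eq:small} below give $\Exp\,[\,w_d^{\,1+\ii t}f(X_d)\,]\to\pi(f)$. Therefore
\[
\widetilde{\Exp}\,[\,e^{\ii tL}f(X^1_{d,1})\,]=\Exp\,[\,w_d^{\,1+\ii t}f(X_d)\,]\,\big(\Exp\,[\,w_d^{\,1+\ii t}\,]\big)^{d-1}\longrightarrow\pi(f)\,e^{(\ii t-t^2)\sigma_\star^2/2}\ .
\]
Taking $f(x)=e^{\ii t'x}$ and removing the weight as before shows that $(L,X^1_{d,1})\Rightarrow\mathcal{N}(-\sigma_\star^2/2,\sigma_\star^2)\otimes\pi$. This is the joint limit on which the Monte Carlo error bound of \cite[Theorem 3.3]{bcj} rests.

Our argument bypasses the fCLT \cite[Theorem 3.1]{bcj} and does not reprove it. The separate results of \cite[Section 4]{bcj} on resampling are also not considered here.

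\appendix

\section{Technical Results}\label{app:A}

\begin{lem}\label{lem:poisson}
Assume (A1(i)(ii), A2) and $g\in\mathscr{L}_{V^{1/2}}$.
\begin{itemize}
\item[i)] There is a measure $\mu$ with $\mu(V)<\infty$ such that $\pi_s\le\mu$ for all $s\in[\phi_0,1]$. Moreover $\Lambda\in C^2[\phi_0,1]$, with $\Lambda'(s)=\pi_s(g)$ and $\Lambda''(s)=\pi_s(G_s^2)$.
\item[ii)] For $s\in(\phi_0,1]$, equation \eqref{eq:poisson} has solutions $\gh_s$ satisfying
\[
|\gh_s|\le MV^{1/2}\ ,\qquad |\gh_s-\gh_{s'}|\le M\,|s-s'|\,V\ .
\]
Any other solution in $\mathscr{L}_V$ differs from $\gh_s$ by a constant. The function $v$ is bounded and continuous on $(\phi_0,1]$.
\end{itemize}
\end{lem}

\begin{proof}
By (A1)(i), $Q_s(x,\cdot)=k_s(x,\cdot)-\theta\,\Ind_C(x)\,\nu$ is a sub-Markov kernel. Put $\beta=b/\theta$ and $U=V+\beta$. By (A1)(ii) and $V\ge1$,
\[
Q_sU\le\lambda V+b\,\Ind_C+\beta\,(1-\theta\,\Ind_C)=\lambda V+\beta\le\kappa\,U\ ,\qquad\kappa=\frac{\lambda+\beta}{1+\beta}<1\ .
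\]
By Cauchy--Schwarz, $Q_s(U^{1/2})\le\kappa^{1/2}U^{1/2}$. Thus $R_s=\sum_{l\ge0}Q_s^l$ inverts $I-Q_s$ on both $\mathscr{L}_V$ and $\mathscr{L}_{V^{1/2}}$, with norms bounded uniformly in $s$.

Invariance reads $\pi_s=\pi_sQ_s+\theta\,\pi_s(C)\,\nu$. We iterate this, noting that $\pi_sQ_s^l(1)\le\pi_s(1\wedge\kappa^lU)\to0$, to get
\begin{equation}\label{eq:pi}
\pi_s=\theta\,\pi_s(C)\,\nu R_s\ .
\end{equation}
In particular $\pi_s(C)>0$. For $x\in C$ we have $\theta\,\nu(V)\le k_sV(x)<\infty$, so \eqref{eq:pi} gives $\pi_s(V)<\infty$.

{\bf i)} The function $e^{sg}$ lies between the minimum and the sum of $e^{\phi_0g}$ and $e^g$. So we can take $\mu=M(\pi_{\phi_0}+\pi)$. Since $g^2\le MV$, the claims on $\Lambda$ follow by dominated convergence.

{\bf ii)} By i), $|G_s|\le MV^{1/2}$ and $|G_s-G_{s'}|\le M|s-s'|$. Set $\gh_s=R_sG_s$, so that $|\gh_s|\le MV^{1/2}$. Applying \eqref{eq:pi} to $G_s$ gives $\nu(\gh_s)=0$. Hence $k_s\gh_s=Q_s\gh_s=\gh_s-G_s$, which is \eqref{eq:poisson}. The second bound follows from (A2) and the identity
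\[
(I-Q_s)(\gh_s-\gh_{s'})=G_s-G_{s'}+(k_s-k_{s'})\,\gh_{s'}\ .
\]
If $f\in\mathscr{L}_V$ and $k_sf=f$, then $(I-Q_s)(f-\nu(f))=0$, so $f$ is constant. This proves uniqueness. Finally, $v(s)=\pi_s(2G_s\gh_s-G_s^2)$ is bounded and continuous by dominated convergence, the integrand being continuous in $s$ and dominated by $MV\mu$.
\end{proof}

\section{Proof for Section \ref{sec:main}}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Fix $t$ and put $z=1+\ii t$. Taylor's formula for $\Lambda$ at $\phi_n$, with the uniform continuity of $\Lambda''$, gives
\begin{equation}\label{eq:ell}
\ell_n=h\,G_n+c_n\ ,\qquad c_n=\tfrac12h^2\,\pi_n(G_n^2)+o(h^2)\ ,
\end{equation}
where $c_n$ is a constant. Since $k_n\gh_n=\gh_n-G_n$, Lemma \ref{lem:poisson} yields
\begin{equation}\label{eq:size}
|\ell_n|+h\,|k_n\gh_n|\le MhV^{1/2}\ .
\end{equation}

\smallskip\noindent\emph{Step 1: a telescoping sum.}
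Define
\[
D_n=w_n^{\,z}-w_n\ ,\qquad F_n=1+zh\,\gh_n\ ,
\]
with the convention that $\gh_n$ at $n=0$ means $\gh_{\phi_1}$. We have $D_0=0$ and $|D_n|\le2w_n$, and our goal is to find $\Exp\,[D_d]=\Exp\,[\,w_d^{\,z}\,]-1$. With $\ell_n$ evaluated at $X_{n-1}$,
\[
D_n=D_{n-1}\,e^{z\ell_n}+w_{n-1}\,e^{\ell_n}\,(e^{\ii t\ell_n}-1)\ .
\]
Multiply by $F_n(X_n)$, condition on $X_0,\dots,X_{n-1}$, and apply \eqref{eq:exact} to the second term. This gives
\begin{equation}\label{eq:tele}
\Exp\,[D_nF_n(X_n)]-\Exp\,[D_{n-1}F_{n-1}(X_{n-1})]=T_n+\Exp\,[D_{n-1}E_n(X_{n-1})]\ ,
\end{equation}
where
\[
T_n=\pi_n\big((e^{\ii t\ell_n}-1)\,k_nF_n\big)\ ,\qquad E_n=e^{z\ell_n}\,k_nF_n-F_{n-1}\ .
\]

\smallskip\noindent\emph{Step 2: two Taylor expansions.}
By \eqref{eq:poisson} and \eqref{eq:ell}, $\ell_n+h\,k_n\gh_n=c_n+h\,\gh_n$. So the terms of order $h$ in $E_n$ cancel:
\[
E_n=(e^{z\ell_n}-1-z\ell_n)+zh\,(e^{z\ell_n}-1)\,k_n\gh_n+z\,c_n+zh\,(\gh_n-\gh_{n-1})\ .
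\]
For complex $\zeta$ we have $|e^\zeta-1|\le|\zeta|(1+|e^\zeta|)$ and $|e^\zeta-1-\zeta|\le|\zeta|^2(1+|e^\zeta|)$. With \eqref{eq:size} and Lemma \ref{lem:poisson}(ii), this gives
\begin{equation}\label{eq:E}
|E_n|\le Mh^2\,(1+e^{\ell_n})\,V\ .
\end{equation}
For real $y$ we have $|e^{\ii y}-1-\ii y|\le2|y|\wedge y^2$ and $|e^{\ii y}-1-\ii y+y^2/2|\le y^2\wedge|y|^3$. By \eqref{eq:size},
\[
\big|\,(e^{\ii t\ell_n}-1)\,k_nF_n-\big\{\ii t\ell_n-\tfrac12t^2\ell_n^2+\ii tzh\,\ell_n\,k_n\gh_n\big\}\,\big|\le Mh^2\,V\,(1\wedge hV^{1/2})\ .
\]
The $\pi_n$-integral of the right side is $o(h^2)$, by $\pi_n\le\mu$ and dominated convergence. We integrate the braces using \eqref{eq:ell}, $\pi_n(G_n)=0$ and $\ii t-t^2=\ii tz$, and obtain
\begin{equation}\label{eq:T}
T_n=\tfrac12\,\ii tz\,h^2\,\pi_n\big(G_n^2+2G_n\,k_n\gh_n\big)+o(h^2)=\tfrac12\,(\ii t-t^2)\,h^2\,v(\phi_n)+o(h^2)\ .
\end{equation}
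The last equality holds because $G_n+k_n\gh_n=\gh_n$.

\smallskip\noindent\emph{Step 3: the error term.}
With the convention $\ell_{d+1}=0$, put
\[
\eta_d=\max_{0\le n\le d}\Exp\,\big[\,|D_n|\,(1+e^{\ell_{n+1}(X_n)})\,V(X_n)\,\big]\ .
\]
Sum \eqref{eq:tele} and use \eqref{eq:E}, $dh\le1$ and $|F_n-1|\le MhV$. For every $n\le d$,
\begin{equation}\label{eq:master}
\Big|\,\Exp\,[D_n]-\sum_{m=1}^nT_m\,\Big|\le Mh\,\eta_d\ .
\end{equation}
We claim that $\eta_d\to0$. By $|D_n|\le2w_n$ and \eqref{eq:exact}, $\eta_d\le4\mu(V)$. Since $T_m=O(h^2)$, \eqref{eq:master} gives $|\Exp\,[D_n]|\le Mh$. By Cauchy--Schwarz and $\Exp\,[w_n]=1$,
\begin{equation}\label{eq:small}
\big(\Exp\,|D_n|\big)^2\le\Exp\,\big[\,w_n\,|w_n^{\,\ii t}-1|^2\,\big]=-2\,\mathrm{Re}\,\Exp\,[D_n]\le Mh\ .
\end{equation}
Now fix $K\ge1$. On $\{V\le K\}$, \eqref{eq:size} bounds $(1+e^{\ell_{n+1}})V$ by a constant $M(K)$, and we use \eqref{eq:small}. On $\{V>K\}$ we use $|D_n|\le2w_n$ and \eqref{eq:exact} again. Thus
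\[
\eta_d\le M(K)\sqrt h+4\,\mu\big(V\,\Ind_{\{V>K\}}\big)\ .
\]
Letting $d\to\infty$ and then $K\to\infty$ proves the claim.

\smallskip
Finally, take $n=d$ in \eqref{eq:master} and insert \eqref{eq:T}:
\[
\Exp\,[\,w_d^{\,z}\,]-1=\frac{\ii t-t^2}{2}\cdot\frac{1-\phi_0}{d}\cdot h\sum_{n=1}^dv(\phi_n)+o\Big(\frac1d\Big)\ .
\]
As $v$ is bounded and continuous, the Riemann sum $h\sum_nv(\phi_n)$ converges to $\int_{\phi_0}^1v(s)\,ds$. By \eqref{eq:sigma}, this is the stated expansion.
\end{proof}

\end{document}
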